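# Transfer Learning through a Two-Way Growth Function: Minimax Rates, up to Logarithms, for Finite-Valued Models with a Shared Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-based transfer learns features from large source samples and completes them with a small target sample. Existing guarantees often assume that the sources contain what the target needs, or that the missing part is simple. We determine the minimax risk without either assumption. The model is any nontrivial family of classes of finite-valued prediction rules, each class containing the zero rule. The optimal rules of $T$ tasks lie in one unknown class. The tasks share a covariate distribution and satisfy a margin condition, and risk is averaged over the choice of target. Let $G(t,m)$ be the logarithm of the largest number of prediction tables that $t$ tasks can produce on $m$ common inputs. With $n$ target observations, $N\ge n$ observations per source and a fixed margin, the minimax risk is, up to logarithmic factors,

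$$
\frac{G(T,n)}{Tn}+\max_{t\le T,\ tm\le TN}\frac{G(t,m)}{TN}.
$$

The rate is attained by freezing a source representation and enhancing it with target data, although the procedure is not computationally efficient. The main tool is a new covering lemma for sets of matrices. It follows that spreading a fixed source budget over more tasks, each at least as large as the target, costs at most logarithmic factors. Under unrestricted covariate shift, observations beyond the first $n$ in each source gain at most logarithmic factors.

## 1 Introduction

Transfer learning uses well-sampled source tasks to improve prediction on a target task with few labels. The basic statistical question is how much the sources are worth. For one classification task, the growth function of Vapnik and Chervonenkis (1971) determines the value of a sample in every model, up to logarithms. This paper gives the corresponding result for transfer between tasks that share a covariate distribution.

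General theories of transfer begin with Baxter (2000), who models shared structure by a family of hypothesis classes. He gives upper and lower bounds for multitask classification through a growth function in which every task has its own inputs; see also Ben-David and Schuller (2003) and Aliakbarpour et al. (2024). These lower bounds let the covariate distribution change between tasks. Maurer et al. (2016) bound the risk on a new task, with a representation term that typically does not shrink as the sources grow. Tripuraneni et al. (2020) and Du et al. (2021) pool all source observations under a task diversity condition. With nonlinear prediction functions, that condition can require exponentially many sources (Xu and Tewari, 2021). More recently, Wang et al. (2025) give general upper bounds through a task-eluder dimension, and Cai et al. (2026) give sharp rates for estimating a shared linear subspace.

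A shared covariate distribution is a standard assumption in this literature (Tripuraneni et al., 2020; Xu and Tewari, 2021; Wang et al., 2025). To our knowledge, matching upper and lower bounds under it have not been available for general models.

Our starting point is Transfer learning through Enhanced Sufficient Representation (TESR), due to Ge et al. (2025). They observe that a representation sufficient for the sources may be insufficient for the target, and they add a component estimated from target data. Their bound improves on target-only learning when this component is assumed to be smoother, or of lower dimension, than the target's own representation. They also suggest that transfer theory should account for *knowledge volume*. This raises three questions. What measures that volume? How much must the target supply? Is anything lost by freezing the source representation before enhancing it?

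We answer them for finite-valued prediction rules under a margin condition, with risk averaged over the choice of target. A single counting function determines the minimax risk, up to logarithms, for every number of tasks and all sample sizes $N\ge n$. A two-step procedure attains this risk without source selection or a diversity condition. It has the two-step form of TESR, but uses neither distance covariance nor an independence constraint.

The main difficulty is that different sources are observed at different inputs, whereas the counting function concerns common inputs. Lemma 2 bridges this gap. It combines the idea of bounding a packing by predicting its random member (Haussler, 1995) with entropy inequalities of the type used by Han (1978), applied along a staircase of rectangles. The other ingredients adapt standard tools. These are exponential weights (Littlestone and Warmuth, 1994), used across tasks by Alquier et al. (2017), and information bounds on learning curves (Haussler et al., 1994).

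Section 2 sets up the problem and Section 3 describes the estimator. Section 4 states the guarantees, Section 5 works out two examples, and Section 6 discusses limitations. Proofs of the general results are in the Appendix.

## 2 Method

There are $T\ge2$ tasks and a decision set $\mathcal D=\{0,\dots,L-1\}$ with $L\ge2$. Task $t$ is a pair $(X_t,Y_t)$. Every $X_t$ has the same unknown law $P$ on a measurable space $\mathcal X$. Each task has its own response space and a known loss $\ell_t(y,a)\in[0,1]$. Its optimal rule $f_t:\mathcal X\to\mathcal D$ has a known margin $h\in(0,1]$:

$$
\mathbb E\big[\ell_t(Y_t,a)-\ell_t(Y_t,f_t(x))\mid X_t=x\big]\ge h
\quad\text{for all }x\text{ and all }a\ne f_t(x).\tag{1}
$$

The losses are nondegenerate: for every $t$ and $a$, some response law makes $a$ optimal with margin $h$.

For classification, (1) is Massart's noise condition (Massart and Nédélec, 2006). It also holds for squared loss when responses lie in $[0,1]$ and the regression function takes values in a finite grid. Continuous and binary responses can therefore be mixed.

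### 2.1 Sufficient representations and models

If $[R_c,R_t]$ is sufficient for task $t$, then $f_t=g_t(R_c,R_t)$ almost surely for some $g_t$. Once the shared component $R_c$ is fixed, the admissible pairs $(g_t,R_t)$ generate a class of rules. Varying $R_c$ gives a family of classes.

Following Baxter (2000), a *model* is any family $\mathbb F$ of classes of measurable maps $\mathcal X\to\mathcal D$. A tuple $(f_1,\dots,f_t)$ is *admissible* if all its members belong to one class in $\mathbb F$. Repetitions are allowed.

### 2.2 Source and target data

When task $t$ is the target, a possibly randomized estimator $\tilde f_t$ receives $n$ observations from it and $N$ from each other task. All observations are independent, and $N\ge n\ge2$. For an independent $X\sim P$, define

$$
\mathfrak M(T,N,n)=\inf_{\tilde f_1,\dots,\tilde f_T}\ \sup\ \frac1T\sum_{t=1}^T\mathbb P\{\tilde f_t(X)\ne f_t(X)\}.
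$$

The supremum is over $P$, admissible tuples, and response laws satisfying (1). Excess loss lies between $h$ times the error probability and the error probability itself.

Each task thus serves as the target in turn, as each tissue does in the gene expression study of Ge et al. (2025). Some averaging is necessary, because a single designated target may be unrelated to all its sources.

### 2.3 The two-way growth function

For $\mathbf x=(x_1,\dots,x_m)$, let $\mathcal A_t(\mathbf x)$ be the set of $t\times m$ tables $(f_s(x_i))$ produced by admissible $t$-tuples. Define

$$
G(t,m)=\max_{\mathbf x\in\mathcal X^m}\log_2|\mathcal A_t(\mathbf x)|,
\qquad
\Gamma_{T,N}=\max\{G(t,m):t\le T,\ tm\le TN\}.
$$

Thus $G(t,m)$ counts the bits needed to describe $t$ tasks on $m$ common inputs. Throughout, the set of inputs on which a given table occurs is assumed measurable. This is automatic for countable discrete $\mathcal X$.

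## 3 Estimation method

The estimator first builds a representation $\hat R_c$ from the sources. It then uses $\hat R_c$ to form a prior for the target rule and updates that prior with target responses.

### 3.1 Preliminaries

Write $d_H$ for the number of entries in which two strings or tables differ.

**Exponential weights.** Let $\mu$ be a distribution on $\mathcal D^M$, and let $Y_1,\dots,Y_M$ be responses with losses $\ell^{(1)},\dots,\ell^{(M)}$ taking values in $[0,1]$. The *$i$th prediction from $\mu$* is $a_i$, where $a$ is drawn from

$$
\mu_i(a)\propto\mu(a)\exp\Big\{-\frac h2\sum_{l<i}\ell^{(l)}(Y_l,a_l)\Big\}.
$$

**Lemma 1.** *Suppose the responses are independent and $Y_i$ has optimal decision $b_i$ with margin $h$. The expected number of indices $i$ at which the prediction differs from $b_i$ is at most*

$$
-\frac4{h^2}\ln\sum_a\mu(a)e^{-d_H(a,b)}.
$$

**Covering sets of tables.** The next lemma is purely combinatorial. Put $\lambda_T=\lceil\log_2T\rceil+1$.

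**Lemma 2 (Staircase covering).** *Let $\mathcal A\subseteq\mathcal D^{T\times M}$ be nonempty, and let $K\ge T$ and $\Gamma>0$. Suppose that, whenever $tm\le K$, the restriction of $\mathcal A$ to any $t$ rows and $m$ columns has at most $2^\Gamma$ members. Then there is $\mathcal C\subseteq\mathcal A$ such that*

$$
\log_2|\mathcal C|\le\lambda_T\Gamma+1,
\qquad
\max_{A\in\mathcal A}\min_{A'\in\mathcal C}\frac{d_H(A,A')}{TM}\le\frac{8\lambda_T\Gamma}{K}.
$$

The bounds do not depend on $M$. The hypothesis concerns only rectangles of area at most $K$, rather than arbitrary sets of $K$ entries.

### 3.2 Estimating a representation from source data

Let task $t$ be the target, and put $N'=\lfloor N/2\rfloor$ and $M=TN'$. Form a list $\mathbf u$ of $M$ inputs in $T$ consecutive blocks. For $s\ne t$, block $s$ contains the first $N'$ inputs of source $s$, whose responses are retained. Block $t$ contains $N'$ unused inputs from one source. Let $s(i)$ be the block containing position $i$.

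Define a prior $\mu^{\mathbf u}$ on $\mathcal D^M$ as follows.

1. Shuffle the inputs by a uniformly random permutation.
2. By a fixed rule, choose a cover of the tables on the shuffled inputs, as in Lemma 2 with $K=TN$ and $\Gamma=\Gamma_{T,N}$. Undo the shuffle.
3. Draw $A$ uniformly from this cover. The law of $(A_{s(i),i})_{i\le M}$ is $\mu^{\mathbf u}$.

For $s<t$, choose a position $i$ uniformly in block $s$. To evaluate $\hat f_s(x)$, replace $u_i$ by $x$ and return the $i$th prediction from the resulting prior. All auxiliary randomness is drawn once, so $\hat f_s$ is a function of $x$. It uses responses only from tasks $1,\dots,s$. The frozen representation is

$$
\hat R_c=(\hat f_1,\dots,\hat f_{t-1}).
$$

### 3.3 Enhancing the representation with target data

To predict at $x$, choose $i$ uniformly in $\{1,\dots,n\}$ and replace the $i$th target input by $x$. Call the resulting list $\mathbf x$, and put $B_s=(\hat f_s(x_l))_{l\le n}$. Give each $A\in\mathcal A_T(\mathbf x)$ probability proportional to

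$$
\exp\Big\{-\sum_{s<t}d_H(A_s,B_s)\Big\},\tag{2}
$$

where $A_s$ is row $s$. Let $\nu_t$ be the induced law of row $t$, and set

$$
\mu^{(t)}=\tfrac12\nu_t+\tfrac12\operatorname{Unif}(\mathcal A_1(\mathbf x)).
$$

**Algorithm 1.**

- **Input:** the model, the margin, the samples and a test point $x$.
- **Step I:** compute $\hat R_c$ from the sources and freeze it.
- **Step II:** form $\mu^{(t)}$ and update it with the first $i-1$ target responses.
- **Output:** $\tilde f_t(x)$, the $i$th prediction from $\mu^{(t)}$.

Step II sees the raw inputs through $\mathcal A_T(\mathbf x)$. It can therefore separate points that $\hat R_c$ merges.

## 4 Theoretical Guarantees

Every result in this section uses the setting of Section 2, with changes stated explicitly, and one condition on the model.

**Assumption 1.** *Every class in $\mathbb F$ contains the zero rule. Some class contains a rule that takes both the value $0$ and another value.*

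For a binary representation model, it suffices that the constant prediction $0$ is allowed and that some rule is nonconstant.

We first bound the error of each step. In the next two lemmas, $\hat f_1,\dots,\hat f_T$ refer to the experiment in which every block $s$ is sampled from task $s$. For target $t$, the functions $\hat f_1,\dots,\hat f_{t-1}$ have the same joint law there as in Algorithm 1.

**Lemma 3 (Learning the source representation).**

$$
\eta:=\frac1T\sum_{s=1}^T\mathbb P\{\hat f_s(X)\ne f_s(X)\}\le\frac{44\lambda_T}{h^2}\,\frac{\Gamma_{T,N}}{TN}.
$$

**Lemma 4 (Enhancement).** *The average error of Step II is at most*

$$
\frac8{h^2}\Big\{\frac{G(T,n)}{Tn}+\eta\Big\}.
$$

*The same holds for any other predictors $\hat f_1,\dots,\hat f_T$ that are independent of the target sample and have average error $\eta$.*

**Theorem 1 (Minimax risk of transfer).** *Suppose the tasks share a covariate distribution, the decision set has $L$ elements, and (1) and Assumption 1 hold. For all $T\ge2$ and $N\ge n\ge2$,*

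$$
\mathfrak M(T,N,n)\le\frac8{h^2}\,\frac{G(T,n)}{Tn}+\frac{352\lambda_T}{h^4}\,\frac{\Gamma_{T,N}}{TN},\tag{3}
$$

$$
\mathfrak M(T,N,n)\ge\frac1{36}\max\Big\{\frac{G(T,n)}{Tn\log_2^3(TnL)},\ \frac{\Gamma_{T,N}}{TN\log_2^3(TNL)}\Big\}.\tag{4}
$$

*Algorithm 1 attains (3), and its error on each individual target is at most $6h^{-2}G(1,n)/n$. The bound (4) holds even if $P$ is known.*

The first term is the cost of enhancement, which no increase in $N$ removes. The second is the cost of learning from finite sources. The model enters the bounds only through $G$ and $L$.

**Remark 1.** Suppose the tasks have a common loss and are drawn independently from an unknown environment, as in Baxter (2000). Require the environment to be supported on tasks satisfying (1), with one covariate law and optimal rules in one class. Then (3) and (4) hold for the minimax risk on a new task given $T-1$ sources, with $36$ replaced by $144$.

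For fixed $h$, write $\approx$ for equality up to constants and powers of $\log(TNL)$. Lemma 1, and the proof of (4) with $T=1$, show that the target-only minimax risk is $\approx G(1,n)/n$. Therefore

$$
\frac{\text{minimax risk with sources}}{\text{minimax risk without sources}}
\approx\frac{G(T,n)}{T\,G(1,n)}+\frac{n\,\Gamma_{T,N}}{TN\,G(1,n)}.
$$

This is a two-sided counterpart of the comparison of upper bounds in Ge et al. (2025). Up to logarithms, transfer helps exactly when both ratios are small. The first compares the joint description length of the tasks with the sum of their separate description lengths.

The theorem also shows how to spend a source budget.

**Corollary 1.** *Under the conditions of Theorem 1, suppose $T'\ge T$, $N_1\ge n$ and $T'N_1=TN$. For a universal constant $C$,*

$$
\mathfrak M(T',N_1,n)\le Ch^{-4}\log_2^4(TNL)\,\mathfrak M(T,N,n).
$$

Finally, let $\mathfrak M^*$ be the minimax risk when each task may have its own covariate law, under which it is also tested. Let $G^*(T,n)$ be defined like $G(T,n)$, but with a separate list of $n$ inputs for each row. This is the logarithm of Baxter's growth function. The next result is essentially the classical multitask characterization, extended to large sources.

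**Theorem 2 (Unrestricted covariate shift).** *Under (1) and Assumption 1, for every $N\ge n$,*

$$
\frac{G^*(T,n)}{36\,Tn\log_2^3(TnL)}\le\mathfrak M^*(T,N,n)\le\frac3{h^2}\,\frac{G^*(T,n)}{Tn}.
$$

Neither side depends on $N$. Some restriction on covariate shift is thus needed before sources larger than the target can improve the minimax risk by more than logarithms.

## 5 Examples

Both examples concern binary classification with a fixed margin.

### 5.1 Example 1: Linear representations

For each $B\in\mathbb R^{d\times r}$, take the class of rules $\mathbf 1\{w^\top B^\top x>0\}$ with $w\in\mathbb R^r$. Assume $1\le r\le\min(d,T,n)$. With $\rho=\min(t,m,r)$ and $d'=\min(m,d)$,

$$
\rho\max(t,d')\le G(t,m)\le C\rho(t+d')\log(2tm).
$$

For the lower bound, include $d'$ coordinate vectors among the inputs. On these inputs, either $\rho$ rows or $\rho$ columns can be filled arbitrarily.

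For the upper bound, use coordinates on the span of the inputs. The weight vectors form a matrix of rank at most $\rho$. After factoring it, the $tm$ scores are quadratic polynomials in at most $\rho(t+d')$ variables. Now apply Warren's bound: $k$ quadratic polynomials in $p$ variables have at most $(Ck)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995).

It follows that $\Gamma_{T,N}\le\min\{TN,Cr(T+d)\log(2TN)\}$. The choice $t=r$, $m=\lfloor TN/r\rfloor$ gives $\Gamma_{T,N}\ge\frac12\min(TN,rd)$. Since $r/N\le r/n$,

$$
\mathfrak M(T,N,n)\approx\frac rn+\frac rT\min\Big(1,\frac dn\Big)+\min\Big(1,\frac{rd}{TN}\Big).
$$

The last term comes from rectangles with $r$ rows. In general, neither $t=1$ nor $t=T$ gives its order.

### 5.2 Example 2: Every power law occurs

Fix $\alpha\in(0,1)$, put $\kappa=\max(2/\alpha,e^2)$, and let $\mathcal X=\{1,\dots,D\}$. The model consists of all classes that contain zero and have the following property for every $j\ge1$: any set of at most $j$ members takes the value $1$ at most $\kappa j^{2-\alpha}$ times in total on any set of at most $j$ points.

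An all-ones $j\times j$ block forces $j\le\kappa^{1/\alpha}$. Every class therefore has VC dimension and dual VC dimension bounded in terms of $\alpha$. Nevertheless, for $T=n\le D$ and $N\ge Dn$, the minimax risk is $n^{-\alpha}$, up to powers of $\log n$ and constants depending on $\alpha$ and $h$.

Indeed, an $n\times n$ table is determined by which rules coincide and by the positions of at most $\kappa n^{2-\alpha}$ ones. Hence

$$
G(n,n)\le n\log_2n+\kappa n^{2-\alpha}\log_2(n^2+1).
$$

Also $\Gamma_{T,N}/(TN)\le D/N\le1/n$.

Conversely, draw an $n\times n$ matrix with independent Bernoulli$(n^{-\alpha})$ entries. Put $k=\kappa j^{2-\alpha}\ge\kappa j$. By the Chernoff and union bounds, some $j\times j$ block has at least $k$ ones with probability at most

$$
(en/j)^{2j}\{(e/\kappa)(j/n)^\alpha\}^{k}\le e^{-5j}.
$$

These probabilities sum to less than $0.01$. The matrix has at least $\lfloor n^{2-\alpha}\rfloor$ ones with probability at least $1/2$. Some matrix therefore has that many ones and no overfull block. Deleting any subset of its ones, and extending the rows by zero, gives an admissible tuple. Thus $G(n,n)\ge\lfloor n^{2-\alpha}\rfloor$, and Theorem 1 gives the claim.

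So bounded complexity of the individual classes does not imply a rate of order $1/n+1/T$, even with unlimited source data.

## 6 Conclusion and Discussion

For finite-valued rules with a margin and a shared covariate distribution, the two-way growth function determines the average-target minimax risk up to logarithms. It gives a precise meaning to knowledge volume. In every model satisfying Assumption 1, freezing a source representation and then enhancing it is near-optimal.

Several questions remain open. Algorithm 1 enumerates tables, and we make no claim about efficient procedures or about the distance covariance estimator of TESR. The logarithmic factors and the dependence on $h$ are not shown to be sharp. Regression functions with a continuum of values are not covered, since small variations in an accurately observed source can then reveal large variations in the target. Finally, Theorems 1 and 2 treat the two extremes of covariate shift. Invariance of the representation alone, which TESR imposes on its sources, lies between them.

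# Appendix

Entropy $H$ is measured in bits.

## A Additional technical details

### A.1 Properties of the growth function

Tuples can be extended by the zero rule and input lists by further points, so $G$ is nondecreasing in each argument. A table is determined by the two parts of any split of its rows or columns, so $G$ is subadditive in each argument. Hence

$$
\frac{G(t',m')}{t'm'}\le4\,\frac{G(t,m)}{tm}\quad\text{for }t'\ge t,\ m'\ge m.\tag{A.1}
$$

Letting each task be either zero or the nonconstant rule of Assumption 1 gives $G(t,m)\ge t$.

### A.2 Proof of Lemma 1

Put $\theta=h/2$ and $\xi_i(a)=\ell^{(i)}(Y_i,a_i)-\ell^{(i)}(Y_i,b_i)$. Then $|\xi_i(a)|\le\mathbf 1\{a_i\ne b_i\}$ and $\mathbb E\xi_i(a)\ge h\mathbf 1\{a_i\ne b_i\}$. Let

$$
\Phi_i=\sum_a\mu(a)\exp\Big\{-\theta\sum_{l\le i}\xi_l(a)\Big\}.
$$

Since $\ln z\le z-1$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$
\ln\frac{\Phi_i}{\Phi_{i-1}}\le\sum_a\mu_i(a)\{-\theta\xi_i(a)+\theta^2\xi_i(a)^2\}.
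$$

The response $Y_i$ is independent of $\mu_i$. The right side therefore has expectation at most $-h^2/4$ times the probability of an error at step $i$. Summing, the expected number of errors is at most $-4h^{-2}\mathbb E\ln\Phi_M$. By convexity of log-sum-exp,

$$
\mathbb E\ln\Phi_M\ge\ln\sum_a\mu(a)e^{-\theta\sum_i\mathbb E\xi_i(a)}\ge\ln\sum_a\mu(a)e^{-d_H(a,b)}.\qquad\square
$$

### A.3 Proof of Lemma 2

Put $J=\lceil\log_2T\rceil$ and $\varepsilon=8(J+1)\Gamma/K$, and use the distance $\bar d=d_H/(TM)$. Let $\mathcal C\subseteq\mathcal A$ be maximal with pairwise distances greater than $\varepsilon$. It is an $\varepsilon$-cover, so only its size needs to be bounded. Let $A$ be uniform on $\mathcal C$. All random indices below are independent of each other and of $A$.

*Step 1: observing a staircase.* For $0\le j<J$, let $I_j$ be a list of $t_j=2^j$ independent uniform rows. Let $I_J$ list all $t_J=T$ rows. At level $j$, draw

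$$
m_j=\lfloor K/t_j\rfloor\ge K/(2t_j)
$$

independent uniform columns. Let $W_j$ record these rows, these columns, and the entries of $A$ on their product. Given its indices, $W_j$ takes at most $2^\Gamma$ values.

Reveal the columns of level $j$ one at a time, followed by a fresh uniform column $V$. By exchangeability, the entropy of the new entries, given the indices and the earlier entries, is nonincreasing. The first $m_j$ of these entropies sum to at most $\Gamma$. Since $t_j\le2^j$,

$$
H(A_{I_j,V}\mid V,W_j)\le\frac\Gamma{m_j}\le2^j\,\frac{2\Gamma}K.\tag{A.2}
$$

*Step 2: halving the number of rows.* For a fresh list $I$ of $2^j$ independent uniform rows, define

$$
E_j=H(A_{I,V}\mid I,V,W_j,\dots,W_J).
$$

The entries $A_{I,V}$ are determined by $I$ and the whole column $V$. So (A.2) gives $2^{-J}E_J\le2\Gamma/K$.

Now fix $j<J$ and put

$$
Z=A_{I_j,V},\qquad Z'=A_{I,V},\qquad U=(I_j,I,V,W_{j+1},\dots,W_J).
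$$

The concatenation $(I_j,I)$ is a list of $2^{j+1}$ independent uniform rows, independent of $(A,V,W_{j+1},\dots,W_J)$. Thus $H(Z,Z'\mid U)=E_{j+1}$. By symmetry,

$$
H(Z'\mid Z,U)\le H(Z'\mid U)=H(Z\mid U).
$$

The chain rule now gives $H(Z'\mid Z,U)\le E_{j+1}/2$. Since $W_j$ contains $I_j$,

$$
E_j=H(Z'\mid U,W_j)\le H(Z\mid U,W_j)+H(Z'\mid Z,U)\le2^j\,\frac{2\Gamma}K+\frac{E_{j+1}}2.
$$

Dividing by $2^j$ and iterating yields $E_0\le2(J+1)\Gamma/K=\varepsilon/4$.

*Step 3: counting.* Let each entry of $\hat A$ be a most probable value of that entry of $A$ given $W_0,\dots,W_J$. Every probability vector $p$ satisfies

$$
1-\max_ap_a\le-\log_2\max_ap_a\le H(p).
$$

Hence $\mathbb E\bar d(A,\hat A)\le E_0\le\varepsilon/4$.

Fix the indices of $W_0,\dots,W_J$ so that this bound holds conditionally. Then $\hat A$ is a function of $A$ with at most $2^{(J+1)\Gamma}$ values. By Markov's inequality, at least half the members of $\mathcal C$ satisfy $\bar d(A,\hat A)\le\varepsilon/2$. Two such members with the same $\hat A$ are within distance $\varepsilon$, so they coincide. Therefore $|\mathcal C|\le2^{(J+1)\Gamma+1}$. $\square$

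## B Additional theoretical results and proofs

### B.1 Learning the source representation: proof of Lemma 3

Consider the $M$ predictions from $\mu^{\mathbf u}$ with no input replaced. Let $F\in\mathcal A_T(\mathbf u)$ be the true table. Let $A^*$ be a nearest member of the cover, chosen by a fixed rule in the shuffled coordinates.

The inputs are independent and identically distributed. Given the shuffled list, the permutation is therefore still uniform, and each shuffled column belongs to a uniformly distributed block. Consequently

$$
\mathbb E\sum_{i=1}^M\mathbf 1\{A^*_{s(i),i}\ne F_{s(i),i}\}=\frac{\mathbb E\,d_H(A^*,F)}T\le M\,\frac{8\lambda_T\Gamma_{T,N}}{TN}.
$$

Also $\ln|\mathcal C|\le(\lambda_T\Gamma_{T,N}+1)\ln2\le\lambda_T\Gamma_{T,N}$, because $\lambda_T\Gamma_{T,N}\ge4$.

Apply Lemma 1 conditionally on the inputs and the shuffle, keeping only the string of $A^*$ in the sum. Since $M\ge TN/3$, the expected fraction of errors is at most

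$$
\frac4{h^2}(3+8)\frac{\lambda_T\Gamma_{T,N}}{TN}.
$$

Replacing $u_i$ by an independent $X\sim P$ preserves the joint law of the inputs and the responses before position $i$. So this expected fraction equals $\eta$. $\square$

### B.2 Enhancement: proofs of Lemma 4 and the upper bound

By the same replacement argument, $n\,\mathbb P\{\tilde f_t(X)\ne f_t(X)\}$ is the expected number of errors among the $n$ predictions from $\mu^{(t)}$ on a list $\mathbf x\sim P^n$. The covariate law is shared, so all $T$ expectations can be computed on one list $\mathbf x$, independent of $\hat f_1,\dots,\hat f_T$.

Let $F\in\mathcal A_T(\mathbf x)$ be the true table, and put

$$
\Psi_t=\sum_{A\in\mathcal A_T(\mathbf x)}\exp\Big\{-\sum_{s\le t}d_H(A_s,B_s)\Big\}.
$$

By (2) and the triangle inequality,

$$
\sum_a\mu^{(t)}(a)e^{-d_H(a,F_t)}\ge\frac12\,e^{-d_H(B_t,F_t)}\,\frac{\Psi_t}{\Psi_{t-1}}.
$$

We have $\Psi_0\le2^{G(T,n)}$ and $\Psi_T\ge\exp\{-\sum_td_H(F_t,B_t)\}$. Also $\mathbb E\sum_td_H(F_t,B_t)=Tn\eta$. Applying Lemma 1 conditionally and summing over $t$ gives

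$$
n\sum_t\mathbb P\{\tilde f_t(X)\ne f_t(X)\}\le\frac4{h^2}\big\{(T+G(T,n))\ln2+2Tn\eta\big\}.
$$

Since $T\le G(T,n)$, Lemma 4 follows. Combining it with Lemma 3 proves (3).

Finally, $\mu^{(t)}(F_t)\ge2^{-1-G(1,n)}$. By Lemma 1, the error on target $t$ is at most $8(\ln2)h^{-2}G(1,n)/n\le6h^{-2}G(1,n)/n$. $\square$

### B.3 Proof of the lower bound

Write $\mathfrak M=\mathfrak M(T,N,n)$. For each task and decision, fix a response law that makes the decision optimal with margin $h$. We use only these laws, and we reveal the optimal decision at every sampled input. This can only help the learner.

*Step 1: a preliminary bound.* Take $f$ from Assumption 1, with $f(x')=0$ and $f(x'')\ne0$. Let each task independently be $0$ or $f$ with equal probability. Put mass $1/(2n)$ on $x''$ and the rest on $x'$. The target sample misses $x''$ with probability at least $1/2$. Any prediction at $x''$ then errs with probability at least $1/2$. Hence

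$$
\mathfrak M\ge\frac1{8n}.\tag{B.1}
$$

*Step 2: a random table.* We treat two cases together:

- $K=Tn$ and $(t,m)=(T,n)$;
- $K=TN$ and $(t,m)$ attains $\Gamma_{T,N}$.

Put $q=\lfloor T/t\rfloor$ and $n'=qK/T$. In both cases,

$$
tm\le K,\qquad m\le2n',\qquad n+(q-1)N\le n'.
$$

Choose $\mathbf x$ attaining $G(t,m)$. Some set $\mathcal A'\subseteq\mathcal A_t(\mathbf x)$ of tables with a common first column satisfies

$$
\log_2|\mathcal A'|\ge G(t,m)-t\log_2L.
$$

Fix an admissible tuple realizing each of them. Draw $A$ uniformly from $\mathcal A'$, and draw independent uniform permutations $\sigma$ and $\tau$ of its rows and columns.

For $a\le t$ and $b\le m$, let $\mathcal I_{a,b}$ consist of $\sigma$, $\tau$, the complete rows $\sigma(1),\dots,\sigma(a-1)$, and the entries $A_{\sigma(a),\tau(l)}$ for $l<b$. Let $\epsilon_{a,b}$ be the smallest error probability in guessing $A_{\sigma(a),\tau(b)}$ from $\mathcal I_{a,b}$. A guess may ignore one revealed entry, so by symmetry $\epsilon_{a,b}$ is nonincreasing in $b$.

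*Step 3: embedding each guess in a transfer problem.* We claim that

$$
\mathfrak M\ge\frac{ab}{16K}\,\epsilon_{a,b}.\tag{B.2}
$$

Form $a$ groups of $q$ tasks. Give group $u$ the rule realizing row $\sigma(u)$, and give all remaining tasks the zero rule. This tuple is admissible by Assumption 1. Set

$$
p=\frac b{4n'}\le\frac12,\qquad P=(1-p)\delta_{x_1}+\frac pm\sum_{i=1}^m\delta_{x_i}.
$$

Consider a target in one of the groups; by symmetry, take group $a$. Reveal $\sigma$, the complete rows of the other groups, and the target's decisions at $n'$ independent inputs. For each of these inputs and for the test point, also reveal the mixture component and the index. The actual data can be simulated from this information, since the target's group supplies at most $n'$ observations.

Draws from the first component carry no information about $A$, because its first column is fixed. The number of draws from the second component has mean $b/4$. It is therefore smaller than $b/2$ with probability at least $1/2$. On that event, the number $j$ of distinct indices drawn from the second component satisfies $j<m/2$ and $j+1\le b$. With conditional probability at least $p/2$, the test point comes from the second component and has a new index.

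These events are independent of $(A,\sigma)$. Given them and $j$, the observed distinct indices and the test index have the law of $\tau(1),\dots,\tau(j+1)$. The conditional error is at least $\epsilon_{a,j+1}\ge\epsilon_{a,b}$. Averaging over targets,

$$
\mathfrak M\ge\frac{aq}T\cdot\frac p4\,\epsilon_{a,b}=\frac{ab}{16K}\,\epsilon_{a,b}.
$$

*Step 4: summing the information.* Put $\Lambda=\log_2(KL)$. The binary entropy of $u$ is at most $u\log_2(e/u)$, and

$$
u\log_2(e/u)\le u\log_2K+\frac{\log_2e}K.
$$

Fano's inequality therefore gives $H(A_{\sigma(a),\tau(b)}\mid\mathcal I_{a,b})\le\Lambda\epsilon_{a,b}+1.45/K$. By the chain rule and (B.2),

$$
\log_2|\mathcal A'|\le16K\mathfrak M\Lambda\sum_{a\le t}\sum_{b\le m}\frac1{ab}+1.45\le16K\mathfrak M\Lambda^3+1.45.
$$

By (B.1), $T\le K/n\le8K\mathfrak M$, so $t\log_2L+1.45\le20K\mathfrak M\Lambda$. Hence $G(t,m)\le36K\mathfrak M\Lambda^3$. The two cases give (4).

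The law $P$ is not random in any of these constructions, so it may be revealed. The first case also applies when $T=1$. $\square$

### B.4 Proofs of the remaining statements

**Remark 1.** For the upper bound, number the sources and the new task in uniformly random order and run Algorithm 1. By exchangeability, the target's position is uniform and independent of the ordered tuple. So (3) applies conditionally on that tuple.

For the lower bound, Step 1 already uses independent tasks. In Step 3, let the environment give mass $q/(2T)$ to each of the $a$ selected rows, and the remaining mass to the zero rule. The target uses a selected row with probability $aq/(2T)$. The number of sources using that same row has mean less than $q/2$, so it is at most $q-1$ with probability at least $1/2$. Thus (B.2) holds with $64$ in place of $16$, and Step 4 finishes the proof. $\square$

**Corollary 1.** Put $K=TN$ and $\delta=G(T,n)/(Tn)$. By (A.1), $G(T',n)/(T'n)\le4\delta$.

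Consider $t\le T'$ and $tm\le K$. If $t\le T$, then $G(t,m)\le\Gamma_{T,N}$. Otherwise increase $m$ to $\lfloor K/t\rfloor\ge N_1\ge n$, and (A.1) gives $G(t,m)/K\le4\delta$. Therefore

$$
\frac{G(T',n)}{T'n}+\frac{\Gamma_{T',N_1}}K\le8\delta+\frac{\Gamma_{T,N}}K.
$$

Apply (3) at $(T',N_1,n)$ and (4) at $(T,N,n)$. $\square$

**Theorem 2.** For the upper bound, keep $n$ observations from each task and list them task by task. Use the uniform prior on the at most $2^{G^*(T,n)}$ admissible strings. To predict for target $t$, substitute the test point at a uniform position of block $t$. By Lemma 1, the average error is at most $4(\ln2)h^{-2}G^*(T,n)/(Tn)$.

For the lower bound, repeat Section B.3 with $K=Tn$ and with inputs $x_{s,i}$ attaining $G^*(T,n)$. Give the task that uses row $s$ the covariate law

$$
(1-p)\delta_{x_{s,1}}+\frac pn\sum_{i=1}^n\delta_{x_{s,i}},
$$

and give the zero tasks any fixed law. The source data can still be simulated from $\sigma$ and the revealed rows, so every step is unchanged. $\square$
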